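\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,bm,enumitem}

\newcommand{\trans}{^{\mathsf T}}
\newcommand{\Beta}{\bm{\beta}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Limits of Stacking Surrogates in Semi-supervised Risk Estimation with Doubly Censored EHR Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Electronic health record (EHR) data supply many error-prone surrogates for the onset time of a disease. Semi-supervised methods commonly fit a working model to each surrogate and stack the resulting augmentation terms. An added term never increases the asymptotic variance, but this leaves open how much can be gained. We answer this question for transformation models with bounded covariates and regular double censoring, when the labeled fraction tends to zero and the $q$ surrogates are independent and identically distributed given the event time and covariates. Under a Gaussian copula, the smallest variance obtainable by stacking onto the efficient supervised estimator is asymptotic to an explicit constant times $(\log\log q/\log q)^{1/2}$. One working model based on the number of recorded surrogates achieves order $q^{-1/2}$. Thus $q$ stacked surrogates are worth only of order $\log q/\log\log q$ surrogates used jointly. For a broad class of analytic copulas, working models that use $d\le\sqrt q$ surrogates at a time give a best variance between orders $1/(d\log q)$ and $1/d$. Finally, under the Gaussian copula, every estimator that knows the cohort distribution only one surrogate at a time has worst-case risk at least $n^{-1}\exp\{-C(\log q/\log\log q)^{1/2}\}$ with $n$ labels. This bound is locally attainable up to the constant in the exponent.
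\end{abstract}

\section{Introduction}

Electronic health records (EHRs) follow a patient only between the first and the last contact with a health system. A disease may begin before, during or after this window, so its onset time is doubly censored. Estimation of a survival function from such data goes back to \citet{turnbull}. For transformation models, \citet{cai} developed estimating equations and \citet{li} developed nonparametric maximum likelihood.

A second difficulty is that the true onset time usually requires chart review, which is affordable only for a small labeled set. Surrogate times, such as the first diagnostic code, the first prescription, or a date extracted from the notes by an algorithm, are available for the whole cohort. \citet{chenchen} and \citet{chen} improved a supervised estimator by subtracting a multiple of the difference between two fits of a working model, one to the labeled set and one to the cohort. The best augmentation term is a conditional expectation given all the auxiliary data \citep{rrz}, and \citet{nan} derived information bounds for Cox regression with missing data. Under double censoring, semi-supervised learning (SSL) was developed for survival rates by \citet{wang} and for risk effects by \citet{zhou}.

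\citet{zhou} combine several working models by stacking their augmentation terms, and prove that this cannot lose efficiency. They raise the possibility of adding terms from further surrogates, and suggest that a few well-chosen working models may capture most of the available gain. Stacking one term per prediction is also the basis of the methods of \citet{shan} for estimating equations and of \citet{zhuang} for Cox regression. The former adapts to a perfect prediction if one is present, and the latter shows that the variance is monotone in the set of predictions. These results compare a stacked estimator with simpler ones or identify special cases in which it is efficient. We know of no earlier result that gives the rate at which its variance falls as censored surrogates are added, or that bounds all procedures which analyze such surrogates separately.

We obtain both, for $q$ conditionally independent and identically distributed surrogates and under the regularity conditions of Section 3. Write $m_q=\log q/\log\log q$. For the Gaussian copula, which is the dependence model in the simulations of \citet{zhou}, the best asymptotic variances are as follows.
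\begin{center}
\begin{tabular}{lll}
\hline
Use of the unlabeled surrogates & Estimator & Variance\\
\hline
One at a time & Efficient supervised, augmented & $\sim\text{const}\cdot m_q^{-1/2}$\\
One at a time & Any regular estimator & $\exp\{-\Theta(m_q^{1/2})\}$\\
Jointly & Efficient supervised, augmented & $\asymp q^{-1/2}$\\
\hline
\end{tabular}
\end{center}
The first row allows any number of working models per surrogate. The second row shows that no other way of combining single-surrogate summaries gives a polynomial rate. A logarithmic lower bound for stacking also holds for the Clayton, Frank and Gumbel copulas.

The reason is that censoring makes the efficient influence function jump at the edge of the window. Approximating it by a sum of single-surrogate terms is then a deconvolution problem. Logarithmic rates in Gaussian deconvolution are classical \citep{carroll,fan}, and the scale $\log q/\log\log q$ is familiar from Gaussian mixtures \citep{wu}. Here the number of surrogates plays the role of the sample size. For working models with several surrogates we truncate the Hoeffding expansion of a likelihood ratio, as in \citet{kunisky}; see \citet{schramm} for low-degree bounds on estimation error. The bound for arbitrary estimators is posed in a model with known marginals, in the spirit of \citet{brw}, and uses moment matching \citep{lepski}.

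Section 2 describes the model and the stacked estimators. Section 3 states the bounds, Section 4 works out an example, and Section 5 discusses implications and limitations. The proofs are in the Appendix.

\section{Model and Estimation}

\subsection{Notation}

Let $T$ be the event time, $\Z$ the covariate vector, and $L<U$ the censoring times, which are always observed. Chart review yields $X=\max\{L,\min(T,U)\}$ and an indicator $\delta$ of whether $T$ is exact, right-censored or left-censored. The surrogates $T_1^*,\dots,T_q^*$ are censored by the same window and yield $Y_k=(X_k^*,\delta_k^*)$. Put $V=(L,U,\Z)$, and $Y_S=(Y_k)_{k\in S}$ for $S\subset\{1,\dots,q\}$. The labeled data $\mathcal D_l$ are $n$ independent copies of $(X,\delta,V,Y_1,\dots,Y_q)$. The unlabeled data are $N$ further copies of $(V,Y_1,\dots,Y_q)$, and $\rho=n/(n+N)\to0$.

As in \citet{zhou}, $(L,U)$ is independent of $(T,T_1^*,\dots,T_q^*,\Z)$, and
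\begin{equation}\label{model}
h(T)=-\Beta\trans\Z+\varepsilon .
\end{equation}
Here $h$ is an unknown increasing bijection from $(0,\infty)$ to $\mathbb R$. The error $\varepsilon$ is independent of $\Z$, with distribution function $F(y)=1-(1+re^y)^{-1/r}$ and density $f$, for a known $r\ge0$. The limiting case $r=0$ is the proportional hazards model, and $r=1$ is the proportional odds model. We state results for the first coefficient $\beta_1$. Other contrasts follow by a linear change of covariates.

\subsection{Supervised estimation}

Let $\hat\beta_{SL}$ be an estimator of $\beta_1$ that is semiparametrically efficient for the data $(X,\delta,V)$. This is the role of the maximum likelihood estimator in \citet{zhou}. Write $\xi$ for its influence function and $\Sigma=\E\xi^2$.

With $\Phi$ and $\phi$ the standard normal distribution function and density, define
\[
W=\Phi^{-1}\bigl[F\{h(T)+\Beta\trans\Z\}\bigr].
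\]
Then $W$ is standard normal and independent of $V$. Let $w_L$ and $w_U$ be its values at $T=L$ and $T=U$. We can write $\xi=\xi_V(W)$, where $\xi_V$ is constant to the left of $w_L$ and constant to the right of $w_U$. Appendix A shows that, under the conditions below, $\xi_V$ is absolutely continuous between these points. Its jumps at $w_L$ and $w_U$ are denoted by $J_L$ and $J_U$.

\subsection{Combined semi-supervised estimators}

Fit finitely many working models to the surrogates. Stack the estimates from the labeled set into $\hat{\bm\gamma}$ and those from the whole cohort into $\bar{\bm\gamma}$. Suppose that $\hat{\bm\gamma}$ is asymptotically linear with influence function $\bm\eta$. The combined estimator of \citet{zhou} is $\hat\beta_{SL}-\bm\lambda\trans(\hat{\bm\gamma}-\bar{\bm\gamma})$, with $\bm\lambda$ chosen to minimize the variance. As $\rho\to0$ its asymptotic variance is $\min_{\bm\lambda}\E(\xi-\bm\lambda\trans\bm\eta)^2$.

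If each working model uses at most $d$ surrogates, then $\bm\lambda\trans\bm\eta$ belongs to
\[
\cA_{q,d}=\Bigl\{\sum_{|S|\le d}a_S(V,Y_S):\ \E a_S^2<\infty\Bigr\}.
\]
The variance is therefore at least
\[
\Sigma_{q,d}=\inf_{a\in\cA_{q,d}}\E(\xi-a)^2 .
\]
Conversely, the sample mean of any $a_S$ is an admissible working estimator. So $\Sigma_{q,d}$ is exactly the infimum of the variance over all such combined estimators, however many working models they contain. The working models proposed by \citet{zhou} have $d=1$. At the other extreme, $\Sigma_{q,q}=\E\var(\xi\mid V,Y_1,\dots,Y_q)$. If $\rho$ has a positive limit, the infimum becomes $\rho\Sigma+(1-\rho)\Sigma_{q,d}$.

\section{Asymptotic properties}

We impose the following conditions on the true law $P_0$.
\begin{enumerate}[label={(C\arabic*)}]
\item $\Z$ is bounded. There is no $\mathbf b\ne0$ for which $\mathbf b\trans\Z$ is almost surely a linear combination of $1$ and $r\exp(\Beta\trans\Z)$.
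\item $h(L)$ and $h(U)$ have bounded densities on a compact interval $[\tau_0,\tau_1]$. For some $c_0>0$, $h(U)-h(L)\ge c_0$ almost surely, and on $[\tau_0,\tau_1]$,
\[
\varpi(y):=P\{h(L)\le y\le h(U)\}\ge c_0\min(y-\tau_0,\tau_1-y).
\]
\item Given $(T,\Z)$, the surrogates are independent and identically distributed, with a law that does not depend on $q$. The function $F^*(t\mid\mathbf z)=P(T_1^*\le t\mid\Z=\mathbf z)$ is jointly continuous and strictly increasing in $t>0$. Given $\Z$, the pair $(T,T_1^*)$ has a fixed copula $\cC$ that is real analytic on $(0,1)^2$ and satisfies $\partial_1\partial_2\cC>0$ and $\partial_1^2\cC<0$ there.
\end{enumerate}
For $r=0$, the second part of (C1) says that $\Z$ has a nonsingular covariance matrix. For every $r$ it holds if the support of $\Z$ has an interior point. Condition (C3) covers the Gaussian, Clayton, Frank and Gumbel copulas with positive, imperfect dependence. Throughout, $c$ and $C$ are positive constants that depend only on the law of $(T,T_1^*,V)$ and may change from line to line.

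\begin{theorem}\label{general}
Under (C1)--(C3), for all $q\ge2$ and $1\le d\le q$,
\[
c\max\Bigl(\frac1{d\log q},\frac1{\sqrt q}\Bigr)\le\Sigma_{q,d}\le C\Bigl(\frac1d+\frac1{\sqrt q}\Bigr).
\]
The upper bound is attained by a polynomial of degree at most $d$ in the count $\sum_kI(T_k^*\le U)$, with coefficients depending on $V$.
\end{theorem}

\begin{corollary}\label{cor1}
Under (C1)--(C3), $\Sigma_{q,q}\asymp q^{-1/2}$. For $\Sigma_{q,d}$ to have this order it is sufficient that $d\gtrsim\sqrt q$ and necessary that $d\gtrsim\sqrt q/\log q$.
\end{corollary}

For the Gaussian copula we can determine the value of stacking exactly. Recall that $m_q=\log q/\log\log q$.

\begin{theorem}\label{sharp}
Suppose that (C1)--(C3) hold and $\cC$ is Gaussian with correlation $\kappa\in(0,1)$. Then $\cJ=\E\{\phi(w_L)J_L^2+\phi(w_U)J_U^2\}$ is positive and finite, and
\[
\lim_{q\to\infty}\sqrt{m_q}\;\Sigma_{q,1}=\frac{\cJ}{\pi}\sqrt{\frac{1-\kappa^2}{1+\kappa^2}} .
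\]
\end{theorem}

\begin{corollary}\label{cor2}
Under the conditions of Theorem \ref{sharp}, the smallest $k$ with $\Sigma_{k,k}\le\Sigma_{q,1}$ is of order $\log q/\log\log q$.
\end{corollary}

One might hope to avoid this loss by starting from another supervised estimator, or by combining the working models nonlinearly. To cover such proposals, we give the analyst the exact law of $(V,Y_S)$ for every $|S|\le d$. This determines the limit of every working model that uses at most $d$ surrogates. The analyst may also use the labeled data in any way, including all $q$ surrogates jointly.

Formally, let $\cP_{q,d}$ be the set of laws that satisfy (\ref{model}) for some $(\Beta,h)$, have independent censoring, and agree with $P_0$ on $(V,Y_S)$ whenever $|S|\le d$. These marginals are constant over $\cP_{q,d}$, so an estimator that uses them is simply a function of $\mathcal D_l$.

\begin{theorem}\label{any}
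Suppose that the conditions of Theorem \ref{sharp} hold, and let $n\ge1$ and $q\ge3$.
\begin{enumerate}[label=(\alph*)]
\item There is $P_1\in\cP_{q,1}$ such that every estimator $\tilde\beta$ based on $\mathcal D_l$ satisfies
\[
\max_{P\in\{P_0,P_1\}}P\Bigl[n\{\tilde\beta-\beta_1(P)\}^2\ge\exp\bigl(-C\sqrt{m_q}\bigr)\Bigr]\ge\frac14 .
\]
Under $P_1$ the surrogates remain independent and identically distributed given $(T,\Z)$, and each has distribution function $F^*$ given $\Z$.
\item For each $d\le q$, the displayed inequality holds for some $P_1\in\cP_{q,d}$ with the threshold $\exp(-Cd\sqrt{\log q})$.
\end{enumerate}
\end{theorem}

Thus the normalized risk is at least $q^{-o(1)}$ whenever $d=o(\sqrt{\log q})$. For $d=1$ this remains true if the analyst knows that the surrogates are conditionally independent. The exponent in part (a) has the right order.

\begin{theorem}\label{attain}
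Under the conditions of Theorem \ref{sharp}, for each $q\ge3$ there is an estimator of $\beta_1$ that is regular and asymptotically normal at every law in $\cP_{q,1}$, and whose asymptotic variance at $P_0$ is at most $C\exp(-c\sqrt{m_q})$. It is a weighted average of binary regression estimators, augmented by sample means of single-surrogate functions. The weights and these functions are chosen using $P_0$.
\end{theorem}

\section{Example}

The simulations of \citet{zhou} use $h(t)=\log(t/2)$, uniform censoring times, a transformation model for the surrogate, and a Gaussian copula with $\kappa=0.85$. Consider a design of this kind with $q$ conditionally independent copies of the surrogate. Conditions (C1)--(C3) hold if their normal covariates are truncated to a ball, and $L$ and $U$ are uniform on disjoint compact subintervals of $(0,\infty)$. The limit in Theorem \ref{sharp} is then approximately $0.128\,\cJ$.

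The jumps are explicit in the proportional hazards model with one covariate and $\beta=0$. Put $\Lambda=e^h$. The scores in Appendix A give $\xi=(Z-\E Z)s/\{\var(Z)\E s^2\}$, where
\[
s=I(T<L)\frac{\Lambda(L)}{e^{\Lambda(L)}-1}+I(L\le T\le U)\{1-\Lambda(T)\}-I(T>U)\Lambda(U).
\]
Hence
\[
\frac{\cJ}{\Sigma}=\frac1{\E s^2}\,\E\Bigl[\phi(w_U)+\phi(w_L)\Bigl\{1-\frac{\Lambda(L)}{1-e^{-\Lambda(L)}}\Bigr\}^2\Bigr].
\]
The unit jump of $s$ at $U$ is the event indicator in the martingale residual. The leading term of the variance thus comes from patients whose onset is close to the first or the last visit.

\section{Discussion}

Stacking cannot hurt asymptotically, but in the setting studied here it needs a superpolynomially larger number of surrogates to match a joint analysis. A small set of working models can indeed reach the order of $\Sigma_{q,q}$: by Theorem \ref{general}, one is enough. That model must, however, pool the surrogates within each patient. Adding single-surrogate models cannot replace this step, and under the Gaussian copula neither can a change of estimator. This supports including a working model for a pooled summary, such as the number of surrogates recorded by the last visit. Such a model fits within the general framework of \citet{zhou}.

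The results have limitations. The limit in Theorem \ref{sharp} is taken after $n\to\infty$. Since $m_q$ grows very slowly, it should not be used as a numerical approximation for a few surrogates. Our upper bounds use augmentation functions tuned to $P_0$, and we have not studied the cost of estimating them. A factor $\log q$ remains in Theorem \ref{general}, and we have not shown that Theorem \ref{any}(b) is sharp in $d$. Surrogates that are dependent given the true onset time also remain to be studied.

\section*{Appendix}
\subsection*{Appendix A}

\noindent\textbf{Structure of $\xi$.}

\begin{lemma}\label{structure}
Under (C1) and (C2), $\xi_V$ is almost surely absolutely continuous on $(w_L,w_U)$, and
\[
K_V^2:=\sup_w\xi_V(w)^2+\int_{w_L}^{w_U}\xi_V'(w)^2\,dw
\]
has finite expectation. Moreover, $P(J_U\ne0)>0$.
\end{lemma}

\noindent\textbf{Proof.}
Within this proof, rename $h(T),h(L),h(U)$ as $T,L,U$. The map $y\mapsto\Phi^{-1}F(y+\Beta\trans\Z)$ has derivative bounded above and below on $[\tau_0,\tau_1]$, so it suffices to work on this scale.

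Perturb $\Beta$ in direction $\mathbf b$ and $h$ in direction $\alpha\circ h$, with $\alpha$ smooth and compactly supported. With $G(y)=\mathbf b\trans\Z+\alpha(y)$, the score is
\[
\dot l_{\mathbf b,\alpha}=
\begin{cases}
(f/F)(L+\Beta\trans\Z)\,G(L),&T<L,\\
s(T),&L\le T\le U,\\
-\{f/(1-F)\}(U+\Beta\trans\Z)\,G(U),&T>U,
\end{cases}
\]
where $s(y)=\alpha'(y)+(f'/f)(y+\Beta\trans\Z)G(y)$. The efficient influence function is the element of the closed span of these scores that satisfies $\E(\xi\dot l_{\mathbf b,\alpha})=b_1$ for all $(\mathbf b,\alpha)$.

The left-censored part gives $\E G(L)^2\le C\E\dot l_{\mathbf b,\alpha}^2$. Since $L$ and $\Z$ are independent and $\Z$ has nonsingular covariance, the same bound holds for $|\mathbf b|^2$. The derivative of $f(y+\Beta\trans\Z)G(y)$ is $f(y+\Beta\trans\Z)s(y)$. Integrating it from $L$, we obtain
\[
|\mathbf b|^2+\int(\alpha^2+\alpha'^2)\varpi\le C\,\E\dot l_{\mathbf b,\alpha}^2 .
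\]
Hence $\xi$ exists and equals $\dot l_{\mathbf b,\alpha}$ for some locally absolutely continuous $\alpha$ on $(\tau_0,\tau_1)$ with $\alpha,\alpha'\in L^2(\varpi)$. Fix this pair. It has $b_1=\E\xi^2>0$.

We next show that $\alpha''\in L^2(\varpi)$. With $f,f',F$ evaluated at $y+\Beta\trans\Z$, define the functions of $y$
\[
M_0=\E(fs),\quad M_1=\E(f's),\quad B_L=\E(f^2G/F),\quad B_U=\E\{f^2G/(1-F)\}.
\]
These four functions and $B_L',B_U'$ lie in $L^2(\varpi)$. Let $p_L,p_U$ be the densities of $L,U$, so that $\varpi'=p_L-p_U$. Orthogonality of $\xi$ to all scores with $\mathbf b=0$ says that, in the weak sense,
\[
(\varpi M_0)'=\varpi M_1+p_LB_L+p_UB_U .
\]
Thus $M_0'$ is locally square integrable on $(\tau_0,\tau_1)$.

Near the left endpoint use the coordinate $x=y-\tau_0$. For $x\le c_0/2$ we have $p_U=0$ and $\varpi\asymp x$. There $\{\varpi(M_0-B_L)\}'=\varpi k$, with $k=M_1-B_L'\in L^2(x\,dx)$. The function $\varpi(M_0-B_L)$ has a limit at $x=0$. This limit is zero, because $M_0-B_L\in L^2(x\,dx)$. Therefore $M_0-B_L=\varpi^{-1}\int_0^x\varpi k$, and
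\[
|(M_0-B_L)'(x)|\le|k(x)|+C\int_0^1t\,|k(tx)|\,dt .
\]
The right side is in $L^2(x\,dx)$ by Minkowski's inequality. The same argument applies to $M_0+B_U$ near $\tau_1$, so $M_0'\in L^2(\varpi)$. Since $\alpha'=\{M_0-\E(f'G)\}/\E f$, it follows that $\alpha''\in L^2(\varpi)$ and $\E\int_L^U(s^2+s'^2+G^2+G'^2)<\infty$. As $U-L\ge c_0$, this also controls the suprema of $s^2$ and $G^2$ on $[L,U]$. Thus $\E K_V^2<\infty$.

Finally, $f'/f+f/(1-F)=1/(1+re^y)$, so
\[
-J_U=\alpha'(U)+\frac{\mathbf b\trans\Z+\alpha(U)}{1+r\exp(U+\Beta\trans\Z)} .
\]
Suppose that $J_U=0$ almost surely. By independence we may fix a value of $U$, and $\mathbf b\trans\Z$ is then a linear combination of $1$ and $r\exp(\Beta\trans\Z)$. This contradicts (C1). \hfill$\square$

\subsection*{Appendix B}

We write $\E_w$ for expectation given $V$ and $W=w$. By compactness, $w_L$ and $w_U$ are bounded and $w_U-w_L\ge c$. Likewise, $x_L=F^*(L\mid\Z)$ and $x_U=F^*(U\mid\Z)$ lie in $[c,1-c]$, and $x_U-x_L\ge c$.

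\bigskip
\noindent\textbf{Proof of Theorem \ref{general}.}
Given $V$, identify $Y_k$ with $F^*(T_k^*\mid\Z)$ clipped to $[x_L,x_U]$. Let $\nu$ be Lebesgue measure on this interval plus unit masses at its ends. Given $W=w$, the $\nu$-density $p_w(x)$ of $Y_k$ is $\partial_1\partial_2\cC\{\Phi(w),x\}$ in the interior. At the two ends it is $\partial_1\cC\{\Phi(w),x_L\}$ and $1-\partial_1\cC\{\Phi(w),x_U\}$.

By (C3) and compactness there is a constant $0<R<w_U-w_L$ with the following properties, uniformly in $V$ and $x$. The function $w\mapsto p_w(x)$ extends holomorphically to a neighborhood of the disc $|w-w_U|\le2R$, where it is bounded by $C$. On the real interval $I_0=[w_U-R,w_U+R]$ it is at least $c$.

By Lemma \ref{structure}, the event $\{K_V\le K,\ |J_U|\ge1/K\}$ has positive probability for some $K$. For the lower bounds it suffices to bound $e=\E\{(\xi-a)^2\mid V\}$ from below on this event, for $a\in\cA_{q,d}$. We may assume that $e\le1$.

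\medskip
\emph{The bound $c/(d\log q)$.}
Since $\E(a^2\mid V)\le C$, some $w_0\in I_0$ has $\E_{w_0}a^2\le C$. Put $l_w=p_w/p_{w_0}-1$ and $g(w)=\E_wa$. For $w\in I_0$,
\[
g(w)=\E_{w_0}\Bigl[a\prod_{k=1}^q\{1+l_w(Y_k)\}\Bigr]=\E_{w_0}\Bigl[a\sum_{|S|\le d}\prod_{k\in S}l_w(Y_k)\Bigr].
\]
Indeed, a product over more than $d$ indices contains a mean-zero factor that is independent of the other factors and of a given summand of $a$. The last expression is holomorphic on the disc and bounded there by $(Cq)^d$. Let $M=\lceil C_1d\log q\rceil$ with $C_1$ large. By Cauchy's estimate, the Taylor polynomial $Q$ of $g$ of degree $M$ at $w_U$ satisfies
\[
\sup_{I_0}|g-Q|\le(Cq)^d2^{-M}\le2^{-M/2}.
\]

Consider $\psi(t)=\xi_V(w_U+R\cos t)\sin t$ on $[0,\pi]$. It vanishes at both ends, has one jump of size $|J_U|$ at $\pi/2$, and its pointwise derivative satisfies $\|\psi'\|_2\le C$. Integration by parts gives
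\[
\int_0^\pi\psi(t)\sin(jt)\,dt=\frac1j\Bigl\{-J_U\cos(j\pi/2)+\int_0^\pi\psi'(t)\cos(jt)\,dt\Bigr\}.
\]
The function $Q(w_U+R\cos t)\sin t$ is a sine polynomial of degree at most $M+1$. Using $\sin^2t\le\sin t$ and Bessel's inequality over $j>M+1$, we get
\[
\|\xi_V-Q\|_{L^2(I_0)}\ge cM^{-1/2}-CM^{-1}.
\]
For $C_1$ large, Jensen's inequality now gives $e\ge c\|\xi_V-g\|_{L^2(I_0)}^2\ge c/M$.

\medskip
\emph{The bound $c/\sqrt q$.}
Let $0<t\le c_1q^{-1/2}$ with $c_1$ small. The laws of $(Y_1,\dots,Y_q)$ at $w=w_U\pm t$ have chi-squared divergence at most $(1+Ct^2)^q-1\le1$. Their total variation distance is thus at most $1/2$. Also $|\xi_V(w_U+t)-\xi_V(w_U-t)|\ge1/K-K\sqrt t\ge1/(2K)$. Hence
\[
\E_{w_U+t}(\xi-a)^2+\E_{w_U-t}(\xi-a)^2\ge1/(16K^2).
\]
Integrating over $t$ gives $e\ge cq^{-1/2}$.

\medskip
\emph{The upper bound.}
Let $\hat\vartheta=q^{-1}\sum_kI(T_k^*\le U)$ and $\vartheta(w)=\E_w\hat\vartheta=\partial_1\cC\{\Phi(w),x_U\}$. By (C3), $\vartheta$ is strictly decreasing, with $c\le|\vartheta'|\le C$ on $[w_L-1,w_U+1]$. Write $\xi_V=\psi\circ\vartheta$, where $\psi$ is constant on each side of $[\vartheta(w_U),\vartheta(w_L)]$. With $v$ ranging over the two ends of this interval,
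\[
|\psi(x)-\psi(x')|^2\le CK_V^2\Bigl\{|x-x'|+\sum_vI(|x-v|\le|x-x'|)\Bigr\},
\]
and $P\{|\vartheta(W)-v|\le t\mid V\}\le Ct$ for all $t>0$.

Let $\Theta$ be independent of the data, with the Jackson density on $[-\pi,\pi]$. This density is proportional to $\{\sin(jt/2)/\sin(t/2)\}^4$, where $j=\lfloor d/2\rfloor+1$. It is an even trigonometric polynomial of degree at most $d$, and $\E\Theta^2\le C/d^2$. Define
\[
\tilde\vartheta=\tfrac12\bigl[1+\cos\{\arccos(2\hat\vartheta-1)+\Theta\}\bigr],\qquad a=\E\{\psi(\tilde\vartheta)\mid V,\hat\vartheta\}.
\]
Then $a$ is a polynomial of degree at most $d$ in $\hat\vartheta$, so $a\in\cA_{q,d}$. With $t^2=C(d^{-2}+q^{-1})$ we have $\E_w\{\tilde\vartheta-\vartheta(w)\}^2\le t^2$. The Jensen and Chebyshev inequalities give
\[
\E\{(\xi-a)^2\mid V\}\le CK_V^2\Bigl(t+\sum_v\E\Bigl[\min\Bigl\{1,\frac{t^2}{|\vartheta(W)-v|^2}\Bigr\}\Bigm|V\Bigr]\Bigr)\le CK_V^2t .
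\]
Taking expectations proves the theorem. Corollary \ref{cor1} follows at once. \hfill$\square$

\bigskip
\noindent\textbf{Preliminaries for the Gaussian copula.}
Put $\sigma^2=(1-\kappa^2)/\kappa^2$ and $W_k^*=\kappa^{-1}\Phi^{-1}\{F^*(T_k^*\mid\Z)\}$. Then $W_k^*=W+\sigma E_k$, where the $E_k$ are independent standard normal variables, independent of $(V,W)$. We now identify $Y_k$ with $W_k^*$ clipped to an interval $[w_L^*,w_U^*]$ of length at least $c$, and use $\nu$ and $p_w$ on this scale. Fix $B$ so that $[-B+1,B-1]$ always contains this interval and $[w_L,w_U]$.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\omega(w)=\exp\{-w^2/(2\sigma^2)\}$. Define
\[
\cH_m=\{\omega Q:\ Q\text{ a polynomial of degree at most }m\},\qquad\cH_m^+=\{g:\ g'\in\cH_m\}.
\]
Note that $\cH_m\subset\cH_{m+1}^+$. Distances to these spaces are taken in $L^2(\phi)$.

For a finite signed measure $\mu$ on $[-B,B]$,
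\begin{equation}\label{series}
\int\phi_\sigma(x-w)\,\mu(dx)=\omega(w)\sum_{j\ge0}\frac{\mu_jw^j}{\sigma^{2j}j!},\qquad\mu_j=\int x^j\phi_\sigma(x)\,\mu(dx).
\end{equation}
The supremum and the integral of $|w|^j\omega(w)$ are at most $C^{j+1}\sqrt{j!}$. Hence, for $m\ge1$, the sum of the terms with $j>m$ has supremum norm and $L^1(dw)$ norm at most
\begin{equation}\label{tail}
C^m(m!)^{-1/2}\|\mu\|_{TV}.
\end{equation}

Let $A=1+2/\sigma^2=(1+\kappa^2)/(1-\kappa^2)$, and let $He_j$ be the probabilists' Hermite polynomials. The functions
\[
e_j(w)=A^{1/4}(j!)^{-1/2}He_j(\sqrt Aw)\,\phi(\sqrt Aw)^{1/2}
\]
form an orthonormal basis of $L^2(dw)$. Multiplication by $\sqrt\phi$ maps $\cH_m$ isometrically onto the span of $e_0,\dots,e_m$. We use the identity
\begin{equation}\label{ladder}
(-\partial+Aw/2)e_j=\sqrt{A(j+1)}\,e_{j+1}
\end{equation}
and the classical expansion \citep[Section 8.22]{szego}
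\begin{equation}\label{pr}
e_j(w)=A^{1/4}\pi^{-1/2}j^{-1/4}\Bigl[\cos\bigl\{w\sqrt{A(j+1/2)}-j\pi/2\bigr\}+O(j^{-1/2})\Bigr],
\end{equation}
which holds uniformly on compact sets.

\begin{lemma}\label{distance}
Let $\cJ_V=\phi(w_L)J_L^2+\phi(w_U)J_U^2$. Uniformly in $V$, both $\dist(\xi_V,\cH_m)^2$ and $\dist(\xi_V,\cH_m^+)^2$ equal $\cJ_V/(\pi\sqrt{Am})+O(K_V^2m^{-3/4})$.
\end{lemma}

\noindent\textbf{Proof.}
Put $D_j=J_L\sqrt{\phi(w_L)}\,e_j(w_L)+J_U\sqrt{\phi(w_U)}\,e_j(w_U)$. By (\ref{pr}),
\[
s_m^2:=\sum_{j\ge m}\frac{D_j^2}{A(j+1)}=\frac{\cJ_V}{\pi\sqrt{Am}}+O(K_V^2/m).
\]
To see this, expand the products of cosines. The non-oscillating terms give $\cJ_V(2\pi\sqrt A)^{-1}\sum_{j\ge m}j^{-3/2}$. The sums $\sum_{j\ge m}(-1)^jj^{-3/2}\cos(t\sqrt{j+1/2})$, with $t$ bounded, are $O(1/m)$ by pairing consecutive terms. The sum without the factor $(-1)^j$ occurs with $t=\sqrt A(w_U-w_L)\ge c$. It is $O(1/m)$ by comparison with an integral and integration by parts.

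Let $\psi=\sqrt\phi\,\xi_V$, with pointwise derivative $\psi'$. By (\ref{ladder}),
\[
\sqrt{A(j+1)}\,\langle\psi,e_{j+1}\rangle=D_j+\langle\psi'+Aw\psi/2,\,e_j\rangle .
\]
Since $\|\psi'+Aw\psi/2\|_2\le CK_V$, we obtain $\dist(\xi_V,\cH_m)\le s_m+CK_Vm^{-1/2}$.

For the reverse bound, fix $m'>m$ and set
\[
\chi=\sum_{m<j\le m'}\frac{D_je_j}{A(j+1)},\qquad s^2=\sum_{m<j\le m'}\frac{D_j^2}{A(j+1)},\qquad u=\chi'-\frac{w\chi}2 .
\]
Then $\|\chi\|_2\le s/\sqrt m$. Because $A\ge1$, (\ref{ladder}) gives
\[
\|u\|_2^2=\int\Bigl(\chi'^2+\frac{w^2\chi^2}4+\frac{\chi^2}2\Bigr)\le\|(-\partial+Aw/2)\chi\|_2^2=s^2 .
\]
We have $\sqrt\phi\,u=(\sqrt\phi\,\chi)'$, and $\chi$ is orthogonal to $\sqrt\phi\,g'$ for every $g\in\cH_m^+$. Integration by parts therefore yields
\[
-\int(\xi_V-g)\sqrt\phi\,u=s^2+\int_{w_L}^{w_U}\xi_V'\sqrt\phi\,\chi\ge s^2-CK_Vs/\sqrt m .
\]
Apply the Cauchy--Schwarz inequality and let $m'\to\infty$. This gives $\dist(\xi_V,\cH_m^+)\ge s_{m+1}-CK_Vm^{-1/2}$. The inclusion $\cH_m\subset\cH_{m+1}^+$ completes the proof. \hfill$\square$

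\begin{lemma}\label{realize}
For every bounded function $\psi$ and every $m\ge1$ there is a function $b$, depending linearly on $\psi$ and measurably on $V$, with $\|b\|_\infty\le C^m\sqrt{m!}\,\|\psi\|_\infty$ and
\[
\E\Bigl[\Bigl\{\psi(W)-\frac1q\sum_kb(Y_k)\Bigr\}^2\Bigm|V\Bigr]^{1/2}\le\dist(\psi,\cH_m)+C^m\Bigl\{\frac1{\sqrt{m!}}+\sqrt{\frac{m!}q}\Bigr\}\|\psi\|_\infty .
\]
\end{lemma}

\noindent\textbf{Proof.}
Take $\|\psi\|_\infty=1$, and let $\omega\sum_{j\le m}c_jw^j$ be the projection of $\psi$ onto $\cH_m$. For $i=j+2k$, the squared coefficient of $w^j$ in $He_i/\sqrt{i!}$ is $i!/(j!^2k!^24^k)\le2^i/j!$. Hence $|c_j|\le C^m/\sqrt{j!}$.

Set $\mu_j=\sigma^{2j}j!\,c_j$ for $j\le m$ and $\mu_j=0$ for $m<j\le2m$. On $(w_L^*,w_U^*)$, let $b\phi_\sigma$ be the polynomial of degree at most $2m$ with these moments. Set $b=0$ at the two ends. The orthonormal Legendre polynomial of degree $i$ on this interval has coefficients bounded by $C^{i+1}$. Expanding $b\phi_\sigma$ in this basis gives $\|b\|_\infty\le C^m\sqrt{m!}$.

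By (\ref{series}) and (\ref{tail}), $\E_wb(Y_1)$ differs from the projection by at most $C^m\{m!/(2m)!\}^{1/2}\le C^m/\sqrt{m!}$. Given $(V,W)$, the average of the $b(Y_k)$ has variance at most $\|b\|_\infty^2/q$. The triangle inequality finishes the proof. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{sharp}.}
Lemma \ref{structure} gives $0<\cJ<\infty$. If $m\sim tm_q$ for a fixed $t>0$, then $m!=q^{t+o(1)}$ and $C^m=q^{o(1)}$. Fix $\epsilon\in(0,1)$. Lemmas \ref{distance} and \ref{realize}, with $m=\lfloor(1-\epsilon)m_q\rfloor$, and $\E K_V^2<\infty$ give
\[
\limsup_q\sqrt{m_q}\,\Sigma_{q,1}\le\frac{\cJ}{\pi\sqrt{A(1-\epsilon)}} .
\]

For the lower bound, fix $V$ and write $a\in\cA_{q,1}$ as $\sum_ka_k(Y_k)$. Put $b=\sum_ka_k$, a function of one argument, and $g(w)=\E_wb(Y_1)=\E_wa$. By conditional independence,
\[
e:=\E\{(\xi-a)^2\mid V\}=\|\xi_V-g\|_{L^2(\phi)}^2+\sum_k\int\var_w(a_k)\,\phi(w)\,dw .
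\]
Suppose that $e\le1$. The Cauchy--Schwarz inequality gives $\int\var_w(b)\,\phi(w)\,dw\le q$. Since $p_w\ge c$ for $|w|\le1$, there is a constant $b_0$ with $\|b-b_0\|_{L^2(\nu)}\le C\sqrt q$.

Split $b-b_0$ into its interior part and its two end values. The contribution of the interior part to $g$ has the form (\ref{series}). The contribution of the end values has a derivative of the form (\ref{series}), with $\mu$ supported at $w_L^*$ and $w_U^*$. In both cases $\|\mu\|_{TV}\le C\sqrt q$. With $m=\lceil(1+\epsilon)m_q\rceil$, the bound (\ref{tail}) gives
\[
\dist(g,\cH_{m+1}^+)\le C^m\sqrt{q/m!}=q^{-\epsilon/2+o(1)} .
\]
Thus in every case $\sqrt e\ge\min\{1,\dist(\xi_V,\cH_{m+1}^+)-q^{-\epsilon/2+o(1)}\}$, uniformly in $a$. Lemma \ref{distance} and Fatou's lemma give
\[
\liminf_q\sqrt{m_q}\,\Sigma_{q,1}\ge\frac{\cJ}{\pi\sqrt{A(1+\epsilon)}} .
\]
Letting $\epsilon\to0$ proves the theorem. Together with Corollary \ref{cor1}, it implies Corollary \ref{cor2}. \hfill$\square$

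\bigskip
The next lemma cancels the low-order moments of a perturbation by changing it only outside the observation windows.

\begin{lemma}\label{extend}
Let $M$ be an integer and $1\le\lambda\le M$. Let $\psi$ be a $C^1$ function supported in $[-B,B]$, with $|\psi|+|\psi'|\le1$. There is a compactly supported $C^1$ function $\tilde\psi$, linear in $\psi$ and equal to $\psi$ on $[-B,B]$, such that
\[
\int w^j\tilde\psi(w)\,dw=0\quad(0\le j\le2M),\qquad|\tilde\psi(w)|+|\tilde\psi'(w)|\le\exp\bigl(C\sqrt{\lambda M}-\lambda w^2\bigr).
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $\eta=(4\lambda M)^{-1/2}$ and $t_j=(4B^2+j^2\eta^2)^{1/2}$ for $|j|\le M$. Let $Q$ be a real polynomial of degree at most $2M$. Its even part, evaluated at $(4B^2+s^2)^{1/2}$, is a polynomial of degree at most $2M$ in $s$. This polynomial equals $Q(0)$ at $s=2\mathrm iB$. Lagrange interpolation at the points $s=j\eta$ gives
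\[
Q(0)=\sum_{|j|\le M}l_j\frac{Q(t_j)+Q(-t_j)}2,\qquad l_j=\operatorname{Re}\prod_{|k|\le M,\,k\ne j}\frac{2\mathrm iB-k\eta}{(j-k)\eta}.
\]
The modulus of the numerator is largest for $j=0$. Using $\prod_{k\ge1}(1+x^2/k^2)\le e^{\pi x}$, we obtain
\[
|l_j|\le\frac{M!^2}{(M+j)!(M-j)!}\prod_{k=1}^M\Bigl(1+\frac{4B^2}{k^2\eta^2}\Bigr)\le\exp\Bigl(-\frac{j^2}{2M}+\frac{2\pi B}\eta\Bigr).
\]
Define
\[
\tilde\psi(w)=\psi(w)-\sum_{|j|\le M}l_j\frac{\psi(w-t_j)+\psi(w+t_j)}2 .
\]
The shifted copies vanish on $[-B,B]$, because $t_j\ge2B$. The moments vanish by the interpolation identity applied to $Q(t)=(w+t)^i$, $i\le2M$. On the support of the $j$th term, $w^2\le2j^2\eta^2+10B^2$, so $j^2/(2M)\ge\lambda w^2-10\lambda B^2$. The stated bound follows because $\lambda\le\sqrt{\lambda M}$ and there are $2M+2$ terms. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{any}.}
For small $\theta>0$ put
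\[
\Delta(w)=F\{F^{-1}(\Phi(w))+\theta Z_1\}-\Phi(w).
\]
Let $\zeta$ be a smooth cutoff that equals one on $[-B+1,B-1]$ and is supported in $[-B,B]$. Then $\zeta\Delta$ and its derivative are bounded by $C\theta$. In each part we choose a compactly supported $C^1$ function $\chi$, depending on $\Z$, and a number $\Gamma\ge1$ such that
\begin{equation}\label{chi}
\chi=\Delta\ \text{ on }[-B+1,B-1],\qquad|\chi'|\le\theta\Gamma\phi .
\end{equation}
We take $\theta=c_2/(\Gamma\sqrt n)$ with $c_2$ small.

Under $P_1$, keep the law of $V$, and keep $(L,U)$ independent of all other variables. Give $W$ the conditional distribution function $\Phi+\chi$ given $\Z$, and define $T$ by
\[
F\{h(T)+\Beta\trans\Z+\theta Z_1\}=\Phi(W)+\chi(W).
\]
The right side is uniform and independent of $\Z$. So (\ref{model}) holds exactly, with first coefficient $\beta_1+\theta$. For $|W|\le B-1$, $T$ is the same function of $(W,\Z)$ as under $P_0$. By monotonicity, $(X,\delta)$ is the same function of $(V,W)$ under both laws.

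We will define the surrogates so that $P_1\in\cP_{q,d}$ and the two laws of $(V,W,Y_1,\dots,Y_q)$ have squared Hellinger distance at most $C\theta^2\Gamma^2$. The laws of $\mathcal D_l$ are then within $1/2$ in total variation. Every estimator therefore has error at least $\theta/2$ with probability at least $1/4$ under one of them. Since $n\theta^2/4=c/\Gamma^2$, it remains to carry out the construction with $\Gamma\le\exp(C\sqrt{m_q})$ in (a) and $\Gamma\le\exp(Cd\sqrt{\log q})$ in (b).

\medskip
\emph{Part (a).}
Let $\lambda=1+\sigma^{-2}$ and $M=\lceil\max(\lambda,m_q)\rceil$. Apply Lemma \ref{extend}, after scaling, to $\psi=\omega\zeta\Delta$, and put $\chi=\tilde\psi/\omega$. Then (\ref{chi}) holds with $\Gamma=\exp(C\sqrt M)$.

Given $\Z$, let $H_0$ and $H_1$ be the distribution functions of $W+\sigma E_k$ under the two laws of $W$. Thus $H_0(x)=\Phi(\kappa x)$, and
\[
H_1(x)-H_0(x)=\int\chi(w)\phi_\sigma(x-w)\,dw=\phi_\sigma(x)\sum_{j>2M}\frac{x^j}{\sigma^{2j}j!}\int w^j\tilde\psi(w)\,dw .
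\]
The last integral is at most $\theta e^{C\sqrt M}C^j\sqrt{j!}$ in absolute value. Hence, for $|x|\le B+1$,
\[
|H_1-H_0|+|H_1'-H_0'|\le\theta C^M\{(2M)!\}^{-1/2}\le C\theta q^{-1/2}.
\]

Define the surrogates under $P_1$ by $F^*(T_k^*\mid\Z)=H_1(W+\sigma E_k)$. Each has distribution function exactly $F^*$ given $\Z$, so $P_1\in\cP_{q,1}$. They are independent and identically distributed given $(T,\Z)$, since $T$ is strictly increasing in $W$.

Given $W=w$, the score $W_k^*$ now has distribution function $\Phi[\{\tau(x)-w\}/\sigma]$, where $\tau=H_1^{-1}\circ H_0$. The last display implies that $|\tau(x)-x|+|\tau'(x)-1|\le C\theta q^{-1/2}$ on $[-B,B]$. The law of $Y_k$ depends on $\tau$ only through this interval, so we may continue $\tau$ with slope one outside it. The squared Hellinger distance between the two conditional laws of $Y_k$ is then at most
\[
\int\Bigl[\sqrt{\tau'(x)\phi_\sigma\{\tau(x)-w\}}-\sqrt{\phi_\sigma(x-w)}\Bigr]^2dx\le\frac{C\theta^2}q,
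\]
uniformly in $w$, by the mean value theorem. The $q$ surrogates together contribute at most $C\theta^2$. By (\ref{chi}), the change in the law of $W$ contributes at most $C\theta^2\Gamma^2$. This proves (a).

\medskip
\emph{Part (b).}
Here let $p_w$ be the conditional density of $W_k^*$ clipped to the fixed interval $[-B,B]$, and put $l_w=p_w/p_0-1$. Uniformly in $x$, the function $w\mapsto l_w(x)$ is entire and bounded by $C\exp(C_0|w|^2)$. Also $|\log(p_w/p_0)|\le C|w|$ for real $|w|\le1$.

Let $\lambda=4C_0d+1$ and $M=\lceil C_1d\log q\rceil$ with $C_1$ large. Apply Lemma \ref{extend} to $\psi=\zeta\Delta$, and put $\chi=\tilde\psi$. Then (\ref{chi}) holds with $\Gamma=\exp(C\sqrt{\lambda M})\le\exp(Cd\sqrt{\log q})$. For $\mathbf x\in[-B,B]^q$ define
\[
R_S(\mathbf x)=\int\chi'(w)\prod_{k\in S}l_w(x_k)\,dw,\qquad R=\sum_{1\le|S|\le d}R_S .
\]
By Cauchy's estimate on the circle of radius $2|w|$, the product differs from its Taylor polynomial of degree $2M$ at zero by at most $4^{-M}C^d\exp(4C_0dw^2)$. Since $\chi'$ annihilates this polynomial, for $C_1$ large we have
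\[
|R|\le\theta(q+1)^dC^d\exp(C\sqrt{\lambda M})\,4^{-M}\le\theta/q .
\]

Given $\Z$, let $W$ and the clipped scores have joint density
\[
\{\phi(w)+\chi'(w)\}\prod_kp_w(x_k)-q\,I(0\le w\le1/q)\,R(\mathbf x)\prod_kp_0(x_k).
\]
For $0\le w\le1/q$ we have $\prod_kp_0(x_k)/p_w(x_k)\le C$. So the ratio of this function to the density under $P_0$ differs from one by at most $C\theta\Gamma$. This gives positivity and the Hellinger bound. Use the same likelihood ratio for the unclipped scores, and obtain $T_k^*$ from $W_k^*$ as under $P_0$.

Each $R_S$ integrates to zero against $p_0$ in every coordinate belonging to $S$. Hence $W$ has density $\phi+\chi'$, as required. Now fix $S_0$ with $|S_0|\le d$. Since $\int\chi'=0$, the term containing $\chi'$ changes the marginal density of $\mathbf x_{S_0}$ by
\[
\prod_{k\in S_0}p_0(x_k)\sum_{\emptyset\ne S\subset S_0}R_S .
\]
The term containing $R$ subtracts exactly this amount. Thus $P_1\in\cP_{q,d}$. \hfill$\square$

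\bigskip
\noindent\textbf{Proof of Theorem \ref{attain}.}
By (C2) there are $y_0<y_1$ such that $O=I\{h(L)<y_0,\ h(U)>y_1\}$ has positive mean. For a fixed time $t$ with $y=h(t)\in[y_0,y_1]$, the status $I(T\le t)$ is observed whenever $O=1$. Among these patients, fit the binary regression of $I(T\le t)$ on $(1,\Z)$ with link $F^{-1}$ by maximum likelihood, as in distribution regression \citep{foresi}. This parametric model has a concave log-likelihood and is correct under every law in $\cP_{q,1}$. Its estimator of $\beta_1$ is regular and asymptotically linear. At $P_0$ the influence function is
\[
\xi^y=O\,k(y,\Z)\bigl[I\{h(T)\le y\}-F(y+\Beta\trans\Z)\bigr].
\]
Here $k(y,\Z)$ is the $\beta_1$-component of $\mathcal I(y)^{-1}(1,\Z\trans)\trans\,[f/\{F(1-F)\}](y+\Beta\trans\Z)$, and $\mathcal I(y)$ is the nonsingular information matrix. Uniformly in $\Z$, $k$ is bounded and holomorphic on a complex neighborhood of $[y_0,y_1]$.

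Let $\mu$ be the density of the mean of $M+2$ independent uniform variables on $[y_0,y_1]$. Such convolutions are the standard cutoffs of \citet[Chapter 1]{hormander}. Differentiating one factor at a time gives $\mu\in C^M$ and $|\mu^{(j)}|\le(CM)^{j+1}$ for $j\le M$. Write $\int\xi^y\mu(y)\,dy=\psi_V(W)$. Then $\psi_V$ is bounded, and
\[
\psi_V'(w)=-O\,k\{y(w),\Z\}\,\mu\{y(w)\}\,y'(w),\qquad y(w)=F^{-1}\{\Phi(w)\}-\Beta\trans\Z .
\]
This derivative is supported in a fixed compact set. To bound its $j$th derivative at $w$, for $1\le j<M$, replace $\mu$ by its Taylor polynomial of degree $j$ at $y(w)$. That derivative is unchanged. The resulting function is holomorphic and bounded by $CMe^{Cj}$ on the disc of radius $cj/M$ about $w$. Cauchy's estimate yields
\[
\|\psi_V^{(j)}\|_\infty\le C(CM)^j,\qquad0\le j\le M .
\]

Let $\mathcal L=\partial+Aw/2$. It is a linear combination of the Hermite raising and lowering operators $\mp\partial+w/2$, so $\|\mathcal L^i\sqrt\phi\|_2\le C^i\sqrt{i!}$. By Leibniz's rule,
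\[
\|\mathcal L^M(\sqrt\phi\,\psi_V)\|_2\le\sum_{j=0}^M\binom Mj\|\psi_V^{(j)}\|_\infty\|\mathcal L^{M-j}\sqrt\phi\|_2\le(CM)^M .
\]
The operator $\mathcal L$ is the adjoint of the one in (\ref{ladder}). So for $M\le m/2$, the square of the left side is at least $(m/2)^M\dist(\psi_V,\cH_m)^2$. Take $m=\lfloor m_q/2\rfloor$ and $M=\lfloor c_3\sqrt m\rfloor$ with $c_3$ small. For large $q$,
\[
\dist(\psi_V,\cH_m)^2\le(CM^2/m)^M\le e^{-M}.
\]
Lemma \ref{realize} then provides a bounded $a\in\cA_{q,1}$ with
\[
\E\{\psi_V(W)-a\}^2\le2e^{-M}+q^{-1/2+o(1)}\le C\exp(-c\sqrt{m_q}).
\]
For the finitely many remaining $q$, take $M=1$ and $a=0$, and enlarge $C$.

The map $y\mapsto\xi^y$ is continuous in $L^2(P_0)$. We may therefore replace $\mu$ by a finitely supported probability measure while at most doubling this bound. Average the corresponding binary regression estimators with these weights. Then subtract the difference between the labeled mean and the cohort mean of $a$. The result is a fixed linear combination of regular parametric estimators and a mean-zero difference of sample means. It is thus regular and asymptotically normal throughout $\cP_{q,1}$, and as $\rho\to0$ its variance at $P_0$ satisfies the stated bound. \hfill$\square$

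\end{document}
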